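# Federated Multi-Sequence Approximation under One-Point Monotonicity: Optimal Communication Requires Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of FedMSA rests on two hypotheses about the inner equations: one-point strong monotonicity, and client Jacobians within $\tau$ of their average. We determine how few communication rounds these hypotheses allow in the linear-span model. Normalize the monotonicity modulus to one, and let $\Delta$ be the initial gap and $\epsilon$ the target error. For large $\tau$ and ill-conditioned inner mappings, the optimal number of rounds is $\Theta(\tau\Delta/\epsilon)$. It is attained by a variant of FedMSA that stops its local steps at a random time. Our main result is that the randomness cannot be removed: deterministic protocols need $\widetilde\Theta(\tau^2\Delta/\epsilon)$ rounds. This holds with two clients, exact oracles, full participation and any fixed number of local steps. With $B$ vectors per message, the deterministic complexity is $\widetilde\Theta((\tau+\tau^2/B)\Delta/\epsilon)$. Strongly monotone equations exhibit no such gap.

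## 1 Introduction

Multi-sequence stochastic approximation (MSA) solves an outer equation together with the inner equations on which it depends [2]. Tarzanagh, Li, Sharma and Oymak [1] introduced its federated version. With one inner sequence, client $m\in[M]$ holds mappings $P^m$ and $S^m$, and the clients seek $(x,z)$ such that

$$
P(x,z):=\frac1M\sum_m P^m(x,z)=0,\qquad S(x,z):=\frac1M\sum_m S^m(x,z)=0. \tag{Fed-MSA}
$$

Their algorithm, FedMSA, lets one client take drift-corrected local steps between synchronizations. They report $O(\tau/\epsilon)$ rounds, where $\tau$ measures the heterogeneity of the Jacobians. The dependence on the conditioning of $S$ is left unspecified.

**Challenge of One-Point Monotonicity.** The inner mapping is assumed to be strongly monotone only with respect to its root. On one machine this weakening costs nothing, since the extragradient method keeps its rate [6]. A client, however, works with a drift-corrected copy of its own mapping, and the one-point property does not survive the correction. The local problem may remain non-monotone even after a proximal term of size $\tau$ is added. We ask whether local steps can still reduce communication to order $\tau$.

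**Contributions:**

- **A Quadratic Lower Bound.** Every deterministic protocol with one vector per message needs $\Omega(\tau^2\Delta/(\epsilon\log\tau))$ rounds, even if both clients take local steps (Theorem 3.2).
- **An Optimal Randomized Algorithm.** A random stopping time and one correction step give $O(\tau\Delta/\epsilon)$ rounds, with no dependence on the Lipschitz constant of $S$ (Theorem 3.1).
- **The Cost of Derandomization.** Deterministic protocols match this rate with about $\tau$ vectors per message, and they need that many up to a logarithm (Table 1).
- **A Limit for FedMSA.** Its random choice of client does not suffice. With any step size, its worst-case cost is at least quadratic in $\tau$ (Proposition 3.3).

| Protocols | Lower bound | Upper bound |
|---|---|---|
| Randomized | $\tau$ | $\tau$ |
| Deterministic | $\tau+\tau^2/(B\log\tau)$ | $\tau+\tau^2/B$ |
| Deterministic, local steps on one client | $\tau+\tau^2/B$ | $\tau+\tau^2/B$ |

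*Table 1: Rounds in units of $\Delta/\epsilon$, up to absolute constants, in the regime of Theorem 3.2.*

## 2 Our Setting and Proposed Algorithm

Norms are Euclidean, matrices carry the Frobenius inner product, and $a_+=\max\{a,0\}$ for a scalar $a$. All oracles are exact.

**Definition 2.1.** A mapping $G$ is *one-point strongly monotone at $u^*$* if $G(u^*)=0$ and $\langle G(u),u-u^*\rangle\ge\|u-u^*\|^2$ for all $u$. Mappings $\{G^m\}$ with average $G$ are *$\tau$-heterogeneous* if each $G^m-G$ is $\tau$-Lipschitz.

For differentiable mappings, the second condition is the Jacobian bound of [1]. A general modulus $\lambda$ is handled by dividing the inner mappings by $\lambda$, so our $\tau$ stands for $\tau/\lambda$.

**Definition 2.2.** In a *$(K,B)$-protocol*, client $m$ keeps subspaces $\mathcal X_m\subseteq\mathbb R^{d_0}$ and $\mathcal Z_m\subseteq\mathbb R^{d_1}$, called its memory. Both are initially $\{0\}$. A round has two phases.

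1. Each client takes up to $K$ local steps. A step chooses $(x,z)\in\mathcal X_m\times\mathcal Z_m$, and adjoins $P^m(x,z)$ to $\mathcal X_m$ and $S^m(x,z)$ to $\mathcal Z_m$.
2. Each client broadcasts up to $B$ pairs from $\mathcal X_m\times\mathcal Z_m$, which are adjoined to every memory.

The output lies in the sum of the memories. All choices may depend on the problem parameters and on all earlier oracle answers of all clients. The protocol is *deterministic* if they depend on nothing else, and *randomized* if they also use a random seed. It is *single-solver* if every client except client 1 takes at most $B$ local steps per round.

This is a linear-span model in the style of [3, 7], with a limit on message length. Scalars are shared for free, and only directions must be communicated. With exact oracles, FedMSA is a $(K,1)$-protocol.

### 2.1 The Proposed Algorithm

**Algorithm 1: FedMSA with random stopping.** Set $\alpha=1/(96\tau)$, $\beta=\min\{1/(2L^2),1/(36\tau)\}$ and $K=\lceil4/\beta\rceil$, where $L$ is the Lipschitz constant of the $S^m$. Start at $(x_0,z_0)=(0,0)$. For $t=0,\dots,T-1$, write $H(u)=S(x_t,u)-S^1(x_t,u)$ and do the following.

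1. The clients exchange their values at $(x_t,z_t)$.
2. Client 1 draws $k$ uniformly from $\{0,\dots,K-1\}$. From $u_0=z_t$ it takes $k$ steps
$$u_{i+1}=u_i-\beta\big[S^1(x_t,u_i)+H(z_t)+2\tau(u_i-z_t)\big]$$
and broadcasts $u_k$.
3. The clients exchange their values at $(x_t,u_k)$ and set
$$z_{t+1}=u_k-\frac{H(u_k)-H(z_t)}{2\tau},\qquad x_{t+1}=x_t-\alpha P(x_t,z_t).$$

Output $(x_t,z_t)$ for a uniformly random $t<T$.

**Random Stopping.** Step 3 is Tseng's correction [9], which [3] applies to an approximate solution of a monotone local problem. Here the local iterates need not converge. A random iterate nevertheless satisfies in expectation the one inequality that the correction requires. This is the viewpoint of expected variational inequalities [10].

**Communication.** Each iteration uses three rounds with $B=1$.

## 3 Complexity Analysis

**Assumption 1.**

- **A1.** For each $x$, the mapping $S(x,\cdot)$ is one-point strongly monotone at a point $z^*(x)$, and $z^*$ is 1-Lipschitz.
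- **A2.** $P(x,z^*(x))=\nabla F(x)$ for a function $F$. Both $\nabla F$ and $P(x,\cdot)$ are 1-Lipschitz.
- **A3.** $F(0)-\inf F+\|z^*(0)\|^2\le\Delta$.

**Assumption 2 (Heterogeneity).** The $S^m$ are $L$-Lipschitz and $\tau$-heterogeneous, jointly in $(x,z)$.

Monotonicity is stated in [1] for every client at the global root. Read literally, that would let each client solve the inner equation alone. The proof in [1] uses it only for the aggregate mapping, and A1 adopts that reading. As in [1], the error is

$$\mathcal E(x,z)=\|\nabla F(x)\|^2+\|z-z^*(x)\|^2 .$$

**Theorem 3.1 (Upper bounds).** *Suppose Assumptions 1–2 hold with $\tau\ge1$.*

*(a) The output of Algorithm 1 satisfies $\mathbb E\,\mathcal E\le192\,\tau\Delta/T$.*

*(b) For every $B\ge1$ and $\epsilon\le\Delta$, a deterministic single-solver $(K,B)$-protocol reaches $\mathcal E\le\epsilon$ in $O((\tau+\tau^2/B)\Delta/\epsilon)$ rounds. Here $K$ is polynomial in $L$, $\tau$ and $\Delta/\epsilon$.*

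**Theorem 3.2 (Lower bounds).** *There is an absolute constant $c>0$ with the following property. Let $M=2$, $\tau\ge5$, $L\ge\tau^3$ and $\epsilon\le\Delta/20000$, and let $K,B\ge1$ be arbitrary. Consider a $(K,B)$-protocol with $R$ rounds, and suppose that one of the following holds:*

*(a) $R\le c\,\tau\Delta/\epsilon$;*

*(b) the protocol is deterministic and $R\le c\,\dfrac{\tau^2}{B\log\tau}\cdot\dfrac\Delta\epsilon$;*

*(c) the protocol is deterministic and single-solver, and $R\le c\,\dfrac{\tau^2}{B}\cdot\dfrac\Delta\epsilon$.*

*Then, on some instance satisfying Assumptions 1–2, its output always has $\|\nabla F(x)\|^2>\epsilon$. In this instance $P^1=P^2$, the map $z^*$ is linear, and each $S^m(x,\cdot)$ is one-point strongly monotone at its own root.*

Adding trivial equations extends these lower bounds to any number of inner sequences. Part (b) covers FedMSA with any deterministic order of clients. The next result treats its random order.

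**Proposition 3.3.** *Let $\tau\ge8$ and $L\ge\tau^2$. Fix any inner step size and any number of local steps for FedMSA. There is a two-client instance with an affine inner equation on $\mathbb R^2$ on which the server iterates either fail to converge in mean square or need at least $\tau^2/64$ iterations to halve their distance to the root.*

**Comparison with previous results.** For one strongly monotone saddle-point equation, the optimal number of rounds is of order $\tau\log(1/\epsilon)$, and deterministic methods attain it [3, 4]. Lemma A.1 extends this rate to the one-point class by randomization. The proof of Theorem 3.2(b) shows that deterministic methods need $\Omega(\tau^2/(B\log\tau))$ rounds just to halve the distance to the root. Part (a) combines known chain constructions and is included to show that Algorithm 1 is optimal. Those constructions apply equally to randomized protocols, so they cannot yield (b) or (c).

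## 4 The Hard Instance

This section gives the idea of Theorem 3.2(b). The proof is in Appendix B.

We construct a 1-Lipschitz field $\phi$ of nonnegative unit vectors with $\langle\phi(y),y\rangle\le2$. The clients are shown a mapping that resembles $u-\tau\phi(\tau u)$. Local steps follow this field through ever new coordinates without finding a root.

After running a deterministic protocol, we plant a root $u^*$ of constant norm. Wherever one of the clients has not looked, we add a pull toward $u^*$ to that client's mapping. The heterogeneity bound lets this pull switch on over a distance of order $1/\tau$.

Near a point $u$ that both clients have queried, we cannot add the pull. There we give $u^*$ a component of order $1/\tau$ along $\phi(\tau u)$, which restores monotonicity. Since $\phi$ is nonnegative, this does no harm elsewhere. A vector of constant norm has room for about $\tau^2$ such components.

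It remains to stop the clients from following the same trajectory without communicating. A small difference between their mappings confines them to different subspaces, which meet only along directions that they have exchanged. The points reachable from $k$ exchanged vectors then cost as much as $O(k\log\tau)$ single points.

## 5 Related Work

**Multi-Sequence Stochastic Approximation.** Shen and Chen [2] analyze MSA under one-point strong monotonicity. Later work removes their smoothness assumption on the fixed points, for strongly monotone inner mappings [13, 14]. These results concern sample complexity on one machine.

**Communication under Similarity.** Splitting a chain between two clients goes back to [7]. It was used for saddle points in [3] and for nonconvex minimization in [8]. Beznosikov, Takáč and Gasnikov [5] obtain a sublinear rate under a Minty condition, and [16, 17] are recent studies of distributed variational inequalities. Client sampling can reduce total communication by a factor that grows with $M$ [15]. We know of no earlier separation between deterministic and randomized protocols that grows with $\tau$ for two clients.

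**Sources of the Techniques.** Changing a function away from the queried points is the classical lower-bound argument for deterministic quadrature [18]. A related argument separates deterministic from randomized nonsmooth optimization [19]. Our field $\phi$ is inspired by fixed-point-free maps of the Hilbert ball [20] and by the tail-norm gating of [12]. The determinant argument in Lemma B.1 is the one used for online leverage scores [21].

## 6 Conclusions and Discussion

Under one-point monotonicity, a round complexity linear in $\tau$ is attainable with absolute constants, and it is optimal. With short messages, attaining it requires randomization.

A factor $\log\tau$ remains open for general deterministic protocols. The lower bounds use the linear-span model, and the instances for (b) and (c) are nonsmooth, with dimension growing in $K$. Some condition on $L$ is necessary, because extragradient solves the inner equation in $O(L\log(1/\epsilon))$ rounds [6], but $L\ge\tau^3$ may not be the weakest one. The upper bounds treat one inner sequence and exact oracles, and do not address sample complexity.

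# Appendix

## A Proof of the Upper Bounds

### A.1 Auxiliary Lemmas

In this subsection $x$ is fixed and omitted. We write $H=S-S^1$ and $e=z-z^*$.

**Lemma A.1.** *Steps 2–3 of Algorithm 1 map $z$ to a point $z^+$ with $\mathbb E\|z^+-z^*\|^2\le(1-\frac1{8\tau})\|e\|^2$.*

*Proof.* Put $d_i=u_i-z$, $w_i=u_i-z^*$ and $p_i=2\tau d_i-H(u_i)+H(z)$. Then

$$u_{i+1}=u_i-\beta(S(u_i)+p_i),\qquad z^+=z+\frac{p_k}{2\tau},\qquad \Big\|\frac{p_i}{2\tau}-d_i\Big\|\le\frac{\|d_i\|}2 .$$

We have $\|p_i\|\le3\tau\|d_i\|$, $\|S(u_i)\|\le L\|w_i\|$ and $2\beta L^2\le1$. Hence A1 gives

$$\|w_{i+1}\|^2\le(1-\beta)\|w_i\|^2-2\beta\langle p_i,w_i\rangle+18\beta^2\tau^2\|d_i\|^2 .$$

Sum over $i<K$ and divide by $\beta K\ge4$. Since $w_0=e$ and $36\beta\tau\le1$,

$$2\,\mathbb E\langle p_k,w_k\rangle\le\tfrac14\|e\|^2-\mathbb E\|w_k\|^2+\tfrac\tau2\,\mathbb E\|d_k\|^2 .$$

Using $e=w_k-d_k$, we also have

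$$\|z^+-z^*\|^2=\|e\|^2+\frac{\langle p_k,w_k\rangle}\tau+\Big\|\frac{p_k}{2\tau}-d_k\Big\|^2-\|d_k\|^2 .$$

Combining these displays and using $\tau\ge1$,

$$\mathbb E\|z^+-z^*\|^2\le\Big(1+\frac1{8\tau}\Big)\|e\|^2-\frac1{2\tau}\,\mathbb E\big(\|w_k\|^2+\|d_k\|^2\big).$$

Finally, $\|w_k\|^2+\|d_k\|^2\ge\|e\|^2/2$. ∎

The deterministic method uses the regret bound for projected steps [22]. Let $c_{i+1}$ be the projection of $c_i-\eta_ig_i$ onto the ball of radius $\varrho$ about $c_1$. Telescoping $\|c_i-w\|^2$ and maximizing over $w$ in the ball gives

$$\sum_i\eta_i\langle g_i,c_i-c_1\rangle+\varrho\Big\|\sum_i\eta_ig_i\Big\|\le\frac{\varrho^2}2+\frac12\sum_i\eta_i^2\|g_i\|^2. \tag{1}$$

**Lemma A.2.** *Let $B\le\tau$, $\delta\le\sqrt\Delta$ and $\|e\|\le\sqrt\Delta$, and put $\rho=\delta\sqrt B/(16\tau)$. In $O(1)$ rounds, a deterministic single-solver protocol finds $z^+$ with $\|z^+-z\|\le\rho$. If $\|e\|\ge\delta$, then also $\|z^+-z^*\|^2\le\|e\|^2-\rho^2$.*

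*Proof.* Let $r=\delta/(8\tau)$, so that $Br^2=4\rho^2$ and $\rho\le\delta/16$. After one exchange, client 1 can evaluate $G(u)=S^1(u)+H(z)$. Within distance $\delta$ of $z$, we have $\|G\|\le\bar G:=2L\sqrt\Delta$.

Client 1 sets $c_1=z$. For $i=1,\dots,B$, it takes $n$ projected steps along $-G$ in the ball of radius $r$ about $c_i$, starting at $c_i$, with step size $r/(\bar G\sqrt n)$. Let $g_i$ be the average of $G$ over the queried points $u$. For $n=\lceil(16r\bar G/\delta^2)^2\rceil$, inequality (1) gives

$$\operatorname{avg}\,\langle G(u),u-c_i\rangle+r\|g_i\|\le\delta^2/16. \tag{2}$$

The client then sets $\eta_i=r/(\|g_i\|+\tau\delta)$, and obtains $c_{i+1}$ by projecting $c_i-\eta_ig_i$ onto the ball of radius $\rho$ about $z$.

Next it broadcasts $c_1,\dots,c_B$ and learns $h_i=H(c_i)-H(z)$, where $\|h_i\|\le\tau\rho$. With $g=\sum\eta_ig_i$ and $h=\sum\eta_ih_i$, it broadcasts $z^+=z-\rho(g+h)/\|g+h\|$, or $z^+=z$ if $g+h=0$.

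Suppose $\|e\|\ge\delta$. Every $u$ within $r$ of $c_i$ satisfies $\|u-z^*\|\ge3\delta/4$ and $\|G(u)+h_i-S(u)\|\le\delta/8$. By A1, $\langle G(u)+h_i,u-z^*\rangle\ge\frac{15}{32}\delta^2$. Averaging, and using (2) and $r\|h_i\|\le\delta^2/128$, we get

$$\langle g_i+h_i,c_i-z^*\rangle\ge r\|g_i\|+\delta^2/8=r^2/\eta_i .$$

Multiply by $\eta_i$ and sum. Apply (1) with $\eta_i\|g_i\|\le r$, and note that $\sum\eta_i\|h_i\|\le B\rho/(8\tau)\le\rho/8$. This yields

$$\langle g+h,e\rangle\ge4\rho^2-\tfrac52\rho^2+\rho\|g\|-\tfrac18\rho^2>\rho\|g+h\|.$$

Expanding $\|z^+-z^*\|^2$ proves the claim. ∎

### A.2 Proof of Theorem 3.1

(a) Let $\gamma=1/(8\tau)=12\alpha$, $e_t=z_t-z^*(x_t)$ and $h_t=P(x_t,z_t)$. By A2,

$$F(x_{t+1})\le F(x_t)-\tfrac\alpha2\|\nabla F(x_t)\|^2-\tfrac\alpha4\|h_t\|^2+\tfrac\alpha2\|e_t\|^2 .$$

By Lemma A.1, Young's inequality and the Lipschitz property of $z^*$,

$$\mathbb E_t\|e_{t+1}\|^2\le(1+\tfrac\gamma2)(1-\gamma)\|e_t\|^2+(1+\tfrac2\gamma)\alpha^2\|h_t\|^2\le(1-\tfrac\gamma2)\|e_t\|^2+\tfrac\alpha4\|h_t\|^2 .$$

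Thus $F(x_t)+\|e_t\|^2$ decreases in expectation by at least $\frac\alpha2\mathcal E(x_t,z_t)$. Summing gives $\mathbb E\,\mathcal E\le2\Delta/(\alpha T)$.

(b) Replace $B$ by $\min\{B,\lfloor\tau\rfloor\}$ and take $\delta=\sqrt\epsilon/8$. If the inner error is at most $A\le\sqrt\Delta$, then $\lceil A^2/\rho^2\rceil$ applications of Lemma A.2 leave it at most $\delta+\rho\le2\delta$. Do this first with $A=\sqrt\Delta$.

Now compute $h=P(x,z)$. If $\|h\|\le5\delta$, stop, since $\mathcal E\le49\delta^2+4\delta^2\le\epsilon$. Otherwise replace $x$ by $x-\delta h/\|h\|$, which decreases $F$ by at least $3\delta^2-\delta^2/2$. Restore the inner accuracy with $A=3\delta$, and repeat.

There are $O(\Delta/\delta^2)$ repetitions. The total number of rounds is $O(\Delta/\rho^2)=O(\tau^2\Delta/(B\epsilon))$. ∎

## B Proof of the Lower Bounds

We label clients 1 and 2 by $+$ and $-$. Constants in $O(\cdot)$ are absolute.

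### B.1 Auxiliary Lemmas

For $y\in\mathbb R^D$ and $1\le i\le D+1$, let $s_i=\sum_{j\ge i}y_j^2$ and $w_i=e^{-s_i/2}$. Set $w_0=0$ and define

$$\phi_i(y)=\sqrt{w_i^2-w_{i-1}^2}.$$

Then $\phi(y)$ is a nonnegative unit vector in $\mathbb R^{D+1}$. Let $\psi(y)\in\mathbb R^D$ consist of its first $D$ coordinates.

**Lemma B.1.**

1. *If $y_i=0$, then $\phi_{i+1}(y)=0$.*
2. *$\phi$ is 1-Lipschitz. If $y'_D=0$ and $\|y-y'\|\le1$, then $\langle\psi(y),\psi(y')\rangle\ge\frac12$.*
3. *$\langle\psi(y),y\rangle\le2$.*
4. *Let $V\subseteq\mathbb R^D$ be a subspace of dimension $k$. The coordinatewise supremum $\bar\psi$ of $\psi$ over $\{y\in V:\|y\|\le\varrho\}$ satisfies $\|\bar\psi\|^2\le1+2k\log(1+\varrho^2)$.*

*Proof.* Part 1 is immediate.

For part 2, put $a=e^{-y_D^2/2}$ and $\sigma=\sqrt{1-a^2}$, so that $\phi(y)=(a\,\phi(y_{<D}),\sigma)$. Then

$$\|\phi(y)-\phi(y')\|^2=aa'\|\phi(y_{<D})-\phi(y'_{<D})\|^2+(a-a')^2+(\sigma-\sigma')^2 .$$

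The curve $y_D\mapsto(a,\sigma)$ has squared speed $y_D^2/(e^{y_D^2}-1)\le1$ away from zero. Induction on $D$ gives the Lipschitz bound. If $y'_D=0$, then $\langle\psi(y),\psi(y')\rangle=\langle\phi(y),\phi(y')\rangle\ge1-\|y-y'\|^2/2$.

For part 3, apply the Cauchy–Schwarz inequality to the two bounds

$$\sum_i\frac{\phi_i^2}{w_i}\le2\sum_i(w_i-w_{i-1})\le2,\qquad \sum_iy_i^2w_i\le\int_0^\infty e^{-s/2}\,ds=2 .$$

For part 4, write $y=Q\xi$, where $Q$ has orthonormal columns spanning $V$ and has rows $q_i^\top$. Put $\Sigma_i=\varrho^{-2}I+\sum_{j\ge i}q_jq_j^\top$. For $\|y\|\le\varrho$ we have $\xi^\top\Sigma_i\xi\le1+s_i$. Therefore

$$\phi_{i+1}^2=e^{-s_{i+1}}(1-e^{-y_i^2})\le\frac{2y_i^2}{1+s_i}\le2q_i^\top\Sigma_i^{-1}q_i=2\Big(1-\frac{\det\Sigma_{i+1}}{\det\Sigma_i}\Big)\le2\log\frac{\det\Sigma_i}{\det\Sigma_{i+1}}.$$

The last bound does not depend on $y$, and its sum over $i$ is $2k\log(1+\varrho^2)$. The first coordinate contributes at most one. ∎

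The next mapping keeps the clients apart. Fix $\chi\ge1$, and in $\mathbb R^4$ let

$$b=(1,1,0,0),\qquad b_\pm=(1,1,0,\pm1/\chi),\qquad f_\pm=(0,1,\pm1,0).$$

The plane $W_\pm=\operatorname{span}\{b_\pm,f_\pm\}$ is the zero set of the 2-Lipschitz seminorm

$$d_\pm(w)=\|(w_2-w_1\mp w_3,\ w_4\mp w_1/\chi)\|.$$

Define $\nu(0)=0$ and, for $w\ne0$,

$$\nu(w)=\frac{d_-(w)\langle w,f_+\rangle f_++d_+(w)\langle w,f_-\rangle f_-}{d_+(w)+d_-(w)}.$$

**Lemma B.2.** *The mapping $\nu$ is $O(\chi)$-Lipschitz, has first coordinate zero, and satisfies $\nu(aw)=a\nu(w)$ for real $a$. On $W_\pm$ it equals $\langle w,f_\pm\rangle f_\pm$. Moreover $\langle\nu(w),w\rangle\ge0$, and*

$$\langle w,b\rangle^2\le9\langle\nu(w),w\rangle+\tfrac92\big(d_+(w)^2+d_-(w)^2\big). \tag{3}$$

*Proof.* We have

$$\tfrac12(d_+^2+d_-^2)=(w_2-w_1)^2+w_3^2+w_4^2+w_1^2/\chi^2\ge\|w\|^2/(3\chi^2).$$

So $\nu$ is well defined, and the weights $d_\pm/(d_++d_-)$ have local Lipschitz constant $O(\chi/\|w\|)$. This gives the Lipschitz bound.

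Next, $\langle\nu(w),w\rangle\ge\min_\pm\langle w,f_\pm\rangle^2$. For either sign,

$$\langle w,b\rangle=2\langle w,f_\pm\rangle\mp2w_3-(w_2-w_1),$$

and the Cauchy–Schwarz inequality gives (3). The other claims follow from the formula for $\nu$. ∎

We now define the inner mappings on triples $u=(s,t,U)\in\mathbb R\times\mathbb R\times\mathbb R^{D\times4}$. A matrix $U$ is identified with $(0,0,U)$.

Take an orthonormal basis $v_1,\dots,v_D$ of $\mathbb R^D$, and write $V_j=\operatorname{span}\{v_1,\dots,v_j\}$. Take $k$ such that

$$V_k\subseteq\{y:y_D=0\},\qquad 1+2k\log(1+81\chi^2)\le\chi^2/400. \tag{4}$$

Let $\bar\psi$ be given by Lemma B.1 for $V_k$ and $\varrho=9\chi$. Let $U^*$ have first column $20\bar\psi/\chi$ and all other columns zero. Set

$$u^*=(0,2,U^*),\qquad u^\circ=(14,0,0).$$

By (4), $\|u^*\|^2\le5$. Define

$$\mathcal N(U)=\sum_{j=1}^Dv_j\,\nu(U^\top v_j)^\top,\qquad \rho_\pm(u)=\Big(t^2+\sum_{j>k}d_\pm(U^\top v_j)^2\Big)^{1/2}.$$

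The pull toward $u^*$ is divided between the clients by the weights

$$\theta=\min\{1,3\chi(\rho_++\rho_-)\},\qquad \theta_+=\min\{1,3\chi\rho_+\},\qquad \theta_-=\theta-\theta_+ .$$

With the cutoffs $\zeta=\min\{1,(7-\|u\|)_+\}$ and $\omega=\min\{1,(2-4|t|)_+\}$, the two mappings are

$$G^\pm(u)=4(u\mp u^\circ)+180\chi^2\mathcal N(U)-\zeta\Big[\omega\chi\,\psi(\chi Ub)\,b_\pm^\top+8\theta_\pm u^*\Big]. \tag{5}$$

**Lemma B.3.** *The average $G$ of $G^+$ and $G^-$ is one-point strongly monotone at $u^*$. Each $G^\pm$ is one-point strongly monotone at $\pm u^\circ$.*

*Proof.* It suffices to prove the inequalities, since continuity then forces each mapping to vanish at the stated point.

Let $e=u-u^*$ and $y=\chi Ub$. Then

$$G(u)=4(u-\zeta\theta u^*)+180\chi^2\mathcal N(U)-\zeta\omega\chi\,\psi(y)b^\top .$$

Young's inequality gives $4\langle u-\zeta\theta u^*,e\rangle\ge2\|e\|^2-10(1-\zeta\theta)^2$. The first column of $\mathcal N(U)$ is zero, so $\langle\mathcal N(U),U^*\rangle=0$. With Lemma B.1(3), we obtain

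$$\langle G(u),e\rangle-\|e\|^2\ge\underbrace{\|e\|^2-2\omega}_{I_1}+\underbrace{180\chi^2\langle\mathcal N(U),U\rangle}_{I_2}+\underbrace{20\zeta\omega\langle\psi(y),\bar\psi\rangle}_{I_3}-10(1-\zeta\theta)^2 .$$

All three terms $I_j$ are nonnegative. For $I_1$, this holds because $\omega>0$ forces $|t-2|\ge3/2$.

We may therefore assume $I_1<10$, $I_2<10$ and $\zeta\theta<1$. Then $\|u\|<\sqrt{12}+\sqrt5<6$, so $\zeta=1$ and $\theta<1$. Hence $\rho_++\rho_-<1/(3\chi)$, which gives $|t|<1/4$ and $\omega=1$.

Let $y'$ be the projection of $y$ onto $V_k$. Then $\|y'\|\le6\sqrt2\chi\le9\chi$, and (3) gives

$$\|y-y'\|^2=\chi^2\sum_{j>k}\langle U^\top v_j,b\rangle^2\le\frac{I_2}{20}+\frac92\chi^2(\rho_+^2+\rho_-^2)\le1 .$$

By Lemma B.1(2), $\langle\psi(y),\bar\psi\rangle\ge\langle\psi(y),\psi(y')\rangle\ge1/2$. Thus $I_3\ge10$, which proves the first claim.

For the second claim, the bracket in (5) matters only when $\|u\|\le7$. There its inner product with $u\mp u^\circ$ is at most

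$$2+7+56\sqrt5<147\le3\|u\mp u^\circ\|^2 .$$

The other terms of (5) contribute at least $4\|u\mp u^\circ\|^2$. ∎

For $j\le k$, define the subspaces

$$\mathcal M_\pm(j)=\{(s,0,U):\ U^\top v\in W_\pm\text{ for all }v\perp V_j\}.$$

They increase with $j$.

**Lemma B.4.** *Let $u=(s,0,U)\in\mathcal M_\pm(j)$. Then $G^\pm(u)\in\mathcal M_\pm(j)$, and this value is determined by $u$ and $v_1,\dots,v_j$. Its matrix columns lie in the span of $V_j$, the columns of $U$, and $\psi(\chi Ub)$. The same statements hold for $\mathcal N(U)$.*

*Proof.* Since $\rho_\pm(u)=0$, we have $\theta_\pm=0$, and the term containing $u^*$ vanishes. By Lemma B.2,

$$\mathcal N(U)=\sum_{i\le j}v_i\,\nu(U^\top v_i)^\top+\Pi\,Uf_\pm f_\pm^\top,$$

where $\Pi$ projects onto $V_j^\perp$. Each remaining term of (5) now has the stated properties, because $b_\pm,f_\pm\in W_\pm$. ∎

### B.2 Proof of Theorem 3.2

**Blocks.** A *block* consists of mappings $T^\pm:\mathbb R\times\mathbb R^d\to\mathbb R^d$, a vector $a$ with $\|a\|\le1$, and a linear functional $\ell$ with $\|\ell\|\le3$ and $\ell(a)=1$. We require that:

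- the $T^\pm$ are $L$-Lipschitz and $\tau$-heterogeneous, with $T^\pm(0,0)=0$;
- for each $\xi$, the average of the $T^\pm(\xi,\cdot)$ is one-point strongly monotone at $\xi a$;
- each $T^\pm(\xi,\cdot)$ is one-point strongly monotone at its own root.

**The outer chain.** We use the function $F_J:\mathbb R^J\to\mathbb R$ of [11], with the constants of [12, Lemma 2]. It has the following properties.

- $\nabla F_J$ is 152-Lipschitz, and $F_J(0)-\inf F_J\le12J$.
- $\partial_jF_J$ depends only on $x_{j-1},x_j,x_{j+1}$. For $j\ge2$, it vanishes when $x_{j-1}=\dots=x_J=0$.
- $\|\nabla F_J(x)\|>1$ when $x_J=0$.

Let $J=\lfloor\Delta/(5472\epsilon)\rfloor$ and $F(x)=456\epsilon\,F_J(x/(456\sqrt\epsilon))$. Then $\nabla F$ is $\frac13$-Lipschitz and $F(0)-\inf F\le\Delta$. Also $\|\nabla F(x)\|^2>\epsilon$ whenever $x_J=0$.

Take $J$ blocks with a common $\ell$. Write $z=(u_1,\dots,u_J)$ and set

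$$S^\pm(x,z)=\big(T_j^\pm(x_j,u_j)\big)_{j\le J}.$$

Both clients have the same outer mapping. Its $j$th coordinate is $\partial_jF(x)$, with $x_{j-1}$ replaced by $\ell(u_{j-1})$ when $j\ge2$. Then $z^*(x)=(x_ja_j)_j$, and Assumptions 1–2 hold.

Divide the run into epochs of $n$ rounds. Suppose that at the start of epoch $j$, all vectors in memory have $x_i=0$ and $u_i=0$ for $i\ge j$. We will ensure that

$$\ell(u_j)=0\quad\text{for all vectors in memory throughout epoch }j. \tag{6}$$

As long as (6) holds, every oracle answer has zero components of index $i>j$. The supposition therefore carries over to epoch $j+1$, and the run so far does not depend on the later blocks. After $(J-1)n$ rounds we still have $x_J=0$. Since $J-1=\Omega(\Delta/\epsilon)$, it remains to achieve (6) with the required $n$.

**Part (a).** Let $n=\lfloor\tau\rfloor-1$ and $d=2(n+1)$. Let $A_+$ send the coordinate vector $e_i$ to $e_{i+1}$ for odd $i<d$, and send the other coordinate vectors to zero. Define $A_-$ likewise for even $i$. Let $a$ be the unit vector with $a_i$ proportional to $(\tau/(1+\tau))^i$, and set

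$$T^\pm(\xi,u)=(1+\tau)(u-\xi a_1e_1)-2\tau A_\pm u .$$

Both mappings are 1-strongly monotone in $u$, because $2\langle A_\pm u,u\rangle\le\|u\|^2$. They are $5\tau$-Lipschitz and $\tau$-heterogeneous, and their average vanishes at $\xi a$.

The second half of $a$ has at least $1/e$ times the norm of the first half, so its norm exceeds $1/3$. We can thus choose $\ell$ to depend only on the second half. Since the links of the chain alternate between the clients, $i$ rounds reach only the first $i+1$ coordinates. So (6) holds for every protocol and every seed.

**Part (b): admissibility.** We turn (5) into a block. Set

$$T^\pm(\xi,u)=\tfrac\xi3\,G^\pm(3u/\xi)\quad(\xi\ne0),\qquad T^\pm(0,u)=4u+180\chi^2\mathcal N(U),$$

with $a=u^*/3$ and $\ell(u)=3t/2$. The monotonicity conditions follow from Lemma B.3 for $\xi\ne0$, and from Lemma B.2 for $\xi=0$.

For the Lipschitz conditions, let $E$ be $\Lambda$-Lipschitz, bounded by $\Lambda$, and constant outside the ball of radius 7. Then $\xi E(u/\xi)$ extends by zero to a $9\Lambda$-Lipschitz mapping. Indeed, with $w=u/\xi$, its partial derivatives are almost everywhere $\nabla E(w)$ and $E(w)-\nabla E(w)w$.

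Write $G^\pm=4u+180\chi^2\mathcal N+E^\pm$. The first two terms are homogeneous and $O(\chi^3)$-Lipschitz. The observation applies to $E^\pm$ with $\Lambda=O(\chi^2)$. It applies to $E^+-E^-$ with $\Lambda=O(\chi)$, because $\chi\|b_+-b_-\|=2$. So the $T^\pm$ are $O(\chi^3)$-Lipschitz and $O(\chi)$-heterogeneous. Taking $\chi=c_0\tau$ for a small absolute constant $c_0$ gives a block.

If $\chi<40$, part (b) follows from part (a) by decreasing $c$. Otherwise let $n$ be the largest integer with

$$1+16Bn\log(1+81\chi^2)\le\chi^2/400 .$$

If $n=0$, part (a) again suffices. In the remaining case $n=\Omega(\tau^2/(B\log\tau))$. Put $D=2Kn+1$. The dimensions and the outer mapping are now fixed.

**Part (b): choosing the blocks.** Suppose the blocks before $j$ have been chosen. We simulate epoch $j$ while building the orthonormal list $v_1,v_2,\dots$ for block $j$. The list is initially empty, and $p$ denotes its current length. We maintain two properties.

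1. The $j$th block of every vector in $\mathcal Z_\pm$ lies in $\mathcal M_\pm(p)$.
2. After a total of $i$ oracle calls in the epoch, $V_p$ and all matrix columns stored in block $j$ are supported on the first $i$ coordinates.

By Lemma B.4, every oracle call can be answered from the current list, and the answer preserves property 1. By Lemmas B.4 and B.1(1), it also preserves property 2.

At a broadcast, extend the list so that its span includes the block-$j$ matrix columns of all messages, adding nothing else. This adds at most $8B$ vectors. Each message then has its $j$th block in both $\mathcal M_+(p)$ and $\mathcal M_-(p)$, so both properties persist.

At the end of the epoch, let $k=p\le8Bn$ and complete the list to an orthonormal basis. There were at most $D-1$ oracle calls, so (4) holds. Define block $j$ from this basis and this $k$.

By Lemma B.4, this block returns exactly the simulated answers. **Since the protocol is deterministic, its actual run is the simulated one.** Property 1 gives $t=0$ throughout the epoch, which is (6).

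**Part (c).** Keep $\chi=c_0\tau$, and let $n=\lfloor\chi^2/(400B)\rfloor$ and $D=2Kn+1$. As before, part (a) covers the case $n=0$.

Delete $\mathcal N$ from the construction, and simulate the epoch with $\theta_\pm=0$. Then $t=0$ throughout, and every queried matrix has last row zero. Let $\mathcal Q$ be the set of points $3u/\xi$ arising from calls of client $-$ with $\xi\ne0$. Since the protocol is single-solver, $|\mathcal Q|\le Bn$. Now set

$$\theta_+=0,\qquad \theta=\theta_-=\min\{1,4\chi\operatorname{dist}(u,\mathcal Q)\}.$$

Let $\bar\psi$ be the coordinatewise maximum of $\psi(\chi Ub)$ over $\mathcal Q$. If $\mathcal Q$ is empty, take $\theta=1$ and $\bar\psi=0$. Then $\|\bar\psi\|^2\le Bn$, so again $\|u^*\|^2\le5$. No simulated answer changes.

If $\theta<1$, then $|t|<1/4$, and $y=\chi Ub$ is within distance one of $\chi U'b$ for some point $(s',0,U')\in\mathcal Q$. These are the only consequences of $\theta<1$ needed to obtain $I_3\ge10$ in Lemma B.3. That lemma and the Lipschitz bounds therefore still hold, and (6) follows as in part (b). ∎

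## C Proof of Proposition 3.3

Identify $\mathbb R^2$ with $\mathbb C$. Take $P^m=0$ and $S^m(z)=a_m(z-z^*)$ with $|z^*|^2=\Delta$, and put $a=(a_1+a_2)/2$. Let $\beta$ be the inner step size, and put $s=\beta K$.

With exact oracles, FedMSA's server estimator equals $S$ for every momentum parameter. An iteration on client $m$ therefore multiplies $z-z^*$ by $q(a_m)$, where $q$ is the polynomial

$$q(w)=1-\frac aw\big(1-(1-\beta w)^K\big).$$

The initial single-step iteration of [1] multiplies it by $1-\beta a$, which is nonzero in every case below.

If $s<32/\tau^2$, take $a_1=a_2=1$. After $R$ iterations, the distance to the root is at least $1-Rs$ times its initial value. Halving it requires $R\ge\tau^2/64$.

Now let $s\ge32/\tau^2$. It suffices to find an instance with $\frac12(|q(a_1)|^2+|q(a_2)|^2)\ge1$. Try $a=1+i\tau^2/4$ and $a_{1,2}=a\pm\tau e^{i\vartheta}$. By Parseval's identity, some $\vartheta$ satisfies

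$$\tfrac12\big(|q(a_1)|^2+|q(a_2)|^2\big)\ge|q(a)|^2+\tau^2|q'(a)|^2, \tag{7}$$

where

$$q(a)=(1-\beta a)^K,\qquad q'(a)=\frac{1-(1-\beta a)^K}a-s(1-\beta a)^{K-1}.$$

If $|1-\beta a|\ge1$, we are done. Otherwise $\beta<4/\tau^2$, and two cases remain.

- If $s\le1/2$, then $|q(a)|\ge1-s$ and $|q'(a)|\ge s/2-8/\tau^2\ge s/4$. The right side of (7) is at least $1-2s+\tau^2s^2/16\ge1$.
- If $s>1/2$, use instead $a_1=1$ and $a_2=1+2\tau$. Then $q(a_1)\le1-9(1-e^{-1/2})<-2$, which suffices. ∎
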